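\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Non-Strict Projection Lemma for Rational and Stable Rational Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
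\maketitle

\begin{abstract}
The non-strict projection lemma decides whether $Q+U^\hop XV+V^\hop X^\hop U\succcurlyeq 0$ has a solution $X$ for constant data. We extend it to rational data and a prescribed bound on $\|X\|$, without rank or strict feasibility assumptions. First, let the data and the bound be rational in real parameters that range over a set given by finitely many simultaneous strict polynomial inequalities. We give a condition, free of $X$, that is necessary and sufficient for the existence of a rational solution obeying the bound. For one parameter, this solution has no poles on the set beyond those of the data and the bound; for several, it may be undefined on a proper algebraic subset. Second, let the data be rational in the frequency variable, without poles on the unit circle. We show that every $H_\infty$ solution is an $H_2$ limit of stable rational solutions whose $H_\infty$ norms converge to its own. This yields an exact characterization of the infimal norm of a stable rational solution, which need not be attained. We give applications to matrix dilations and multi-objective model matching.
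\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} analysis and synthesis problems lead to a linear matrix inequality (LMI) of the form
\begin{equation}\label{eq:lmi}
M(X)\coloneqq Q+U^\hop XV+V^\hop X^\hop U\succcurlyeq 0,
\end{equation}
where $Q=Q^\hop$, $U$ and $V$ have sizes $p\times p$, $m\times p$ and $n\times p$, and the $m\times n$ matrix $X$ is unknown. The projection lemma~\cite{Gahinet,Iwasaki} removes $X$ from the strict version of~\eqref{eq:lmi}. The non-strict version was treated in~\cite{Helmersson} for $\im U^\hop\cap\im V^\hop=\{0\}$, and was studied through generalized inverses and inertia formulas in~\cite{TianRosen,LiuTian}. Meijer, Holicki, van den Eijnden, Scherer and Heemels proved the following non-strict projection lemma (NSPL).

\begin{lemma}[{\cite[Theorem 1]{Meijer}}]\label{lem:nspl}
For constant $Q$, $U$ and $V$, inequality~\eqref{eq:lmi} is solvable if and only if $\xi^\hop Q\xi\geqslant0$ for all $\xi\in\ker U\cup\ker V$, and $Q\xi=0$ for all $\xi\in\ker U\cap\ker V$ with $\xi^\hop Q\xi=0$.
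\end{lemma}

\noindent In gain scheduling and in frequency-domain design, the data are functions and $X$ has to be implemented. One then wants $X$ to be rational, of moderate norm and, in the second case, stable. Applying Lemma~\ref{lem:nspl} point by point gives none of these properties.

For \emph{strict} inequalities, much is known. A strict LMI with continuous data that is solvable at each point of a compact set has a polynomial solution~\cite{Bliman}, and parameter-dependent forms of the strict Finsler lemma are found in~\cite{Cimpric,Ishihara}. Stable solutions have mainly been studied for $H_\infty$ control, which leads to a special case of~\eqref{eq:lmi}. All optimal solutions are described in~\cite{Glover} for problems without zeros on the stability boundary. Such zeros are admitted in~\cite{Scherer92,Xin} for strict bounds, and state feedback at optimality is studied in~\cite{Scherer94}. For structured unknowns, the optimum may be attained by irrational functions only~\cite{Megretski}.

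This note extends the NSPL in two ways, neither of which needs a rank condition or strict feasibility.
\begin{enumerate}[label=(\alph*)]
\item For rational data on a basic open set of parameters, Theorem~\ref{thm:rational} eliminates $X$ from~\eqref{eq:lmi} together with a rational bound $\|X\|\leqslant\gamma$. It shows that requiring $X$ to be rational costs nothing in norm. Lemma~\ref{lem:nspl} is the case of no parameters and an unspecified bound.
\item For rational data without poles on the unit circle, Theorem~\ref{thm:stable} approximates \emph{every} $H_\infty$ solution by stable rational matrices that satisfy~\eqref{eq:lmi} exactly. It also characterizes the infimal norm of such solutions.
\end{enumerate}

\noindent For constant data, Theorem~\ref{thm:rational} is an existential counterpart of Petersen's lemma~\cite{Petersen} and follows quickly from the classical factorization of non-negative matrix polynomials, see, e.g.,~\cite{Dette}. Our contribution concerns non-constant data, for which we know of no earlier version of either theorem in this generality. The first proof rests on Artin's theorem and a Cassels--Pfister theorem for matrices, a combination used for sums of squares in~\cite{FRS}. The second uses the given solution to rescale the inequality at its singular frequencies. An estimate in the spirit of the Julia--Carath\'eodory theorem~\cite{Sarason} is then the key to showing that the rescaled inequality is strictly feasible.

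Section~\ref{sec:motivation} explains the difficulty by example. Section~\ref{sec:main} states the theorems and shows their limits, Section~\ref{sec:applications} applies them, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm and $\circ$ for the entrywise product. The unit circle is $\TT$, and integrals are taken over $\TT$ with respect to normalized Lebesgue measure $\lambda$, unless another measure is shown. The Hardy spaces $H_1$, $H_2$ and $H_\infty$ refer to the unit disc. The rational functions without poles on $\TT$ form the principal ideal domain $\cR$, and those without poles in the closed disc, called stable, form $RH_\infty$. A matrix belongs to such a set if its entries do. For a rational matrix $A$ in real parameters (respectively, in $z$), $A^\hop$ is the rational matrix that equals the conjugate transpose of $A$ at real points (respectively, on $\TT$). The columns of $A_\perp$ form a basis of $\ker A$ over the field of rational functions.

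\section{Motivating example}\label{sec:motivation}
Let $\theta\in[-1,1]$ and
\begin{equation*}
Q=\begin{bmatrix}1&1+\theta\\1+\theta&1\end{bmatrix},\quad U=\begin{bmatrix}\theta&0\end{bmatrix},\quad V=\begin{bmatrix}0&1\end{bmatrix},
\end{equation*}
so that~\eqref{eq:lmi} reads $|1+\theta+\theta X|\leqslant1$. The strict inequality is infeasible at $\theta=0$, so~\cite{Bliman} does not apply. The construction in~\cite{Meijer} cancels the off-diagonal entry and returns $X=-(1+\theta)/\theta$, which has a pole. There is a regular solution, $X=-1$, but every real continuous solution must satisfy $X(0)=-1$ exactly. One therefore cannot expect to find it by approximating some bounded solution.

For general non-strict LMIs, a regular solution need not exist. The inequality
\begin{equation*}
\begin{bmatrix}\theta x&\theta\\\theta&\theta x\end{bmatrix}\succcurlyeq0,\quad\text{i.e.,}\quad\theta x\geqslant|\theta|,
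\end{equation*}
has the bounded solution $x=\operatorname{sign}\theta$, but none that is continuous at $0$. We show next that the structure of~\eqref{eq:lmi} rules this out for rational data in one parameter.

\section{Main results}\label{sec:main}
\subsection{Rational solutions}
Let $g_1,\dots,g_k$ be real polynomials for which the basic open set
\begin{equation}\label{eq:Theta}
\Theta=\{\theta\in\mathbb{R}^q\mid g_1(\theta)>0,\dots,g_k(\theta)>0\}
\end{equation}
is non-empty. We allow $k=0$, and also $q=0$ (constant data).

\begin{theorem}\label{thm:rational}
Let $Q=Q^\hop$, $U$ and $V$ have entries in $\mathbb{C}(\theta)$ and let $\gamma\in\mathbb{R}(\theta)$. Let $\Theta_0$ be the set of points of $\Theta$ at which all four are defined, and suppose that $\gamma\geqslant0$ on $\Theta_0$. The following are equivalent:
\begin{enumerate}[label=(T1.\arabic*),leftmargin=*]
\item\label{t11} Some $X\in\mathbb{C}(\theta)^{m\times n}$ satisfies $M(X)\succcurlyeq0$ and $\|X\|\leqslant\gamma$ at all points of $\Theta_0$ at which it is defined.
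\item\label{t12} At each point of $\Theta_0$, some $X\in\mathbb{C}^{m\times n}$ satisfies $M(X)\succcurlyeq0$ and $\|X\|\leqslant\gamma$.
\item\label{t13} At each point of $\Theta_0$,
\begin{equation}\label{eq:t}
Q+\gamma\,(tU^\hop U+t^{-1}V^\hop V)\succcurlyeq0\quad\text{for all }t>0.
\end{equation}
\end{enumerate}
If $q=1$, then $X$ in~\ref{t11} is defined, and satisfies both inequalities, at every point of the closure of $\Theta$ at which $Q$, $U$, $V$ and $\gamma$ are defined.
\end{theorem}

\noindent The two kernel conditions in Lemma~\ref{lem:nspl} arise from~\eqref{eq:t} as $t\to\infty$ and $t\to0$. The intermediate values of $t$ account for the coupling condition and fix the least norm of a solution.

\begin{corollary}\label{cor:nspl}
For constant data, the conditions in Lemma~\ref{lem:nspl} hold if and only if~\eqref{eq:t} holds for some $\gamma\geqslant0$. Hence, Theorem~\ref{thm:rational} contains the NSPL.
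\end{corollary}

The last assertion of Theorem~\ref{thm:rational} fails for two parameters.

\begin{example}
Let $\Theta=\mathbb{R}^2$, $\gamma=1/2$ and
\begin{equation*}
Q=-\theta_1\theta_2\begin{bmatrix}0&1\\1&0\end{bmatrix},\ U=\begin{bmatrix}\theta_1^2+\theta_2^2&0\end{bmatrix},\ V=\begin{bmatrix}0&1\end{bmatrix}.
\end{equation*}
Then~\eqref{eq:lmi} means $(\theta_1^2+\theta_2^2)X=\theta_1\theta_2$. Thus,~\ref{t12} holds, but no solution is continuous at the origin.
\end{example}

Nor can~\eqref{eq:Theta} be replaced by an arbitrary open semialgebraic set.

\begin{example}
Let $Q=-2\theta_2$, $U=\begin{bmatrix}1&\theta_1\end{bmatrix}^\top$, $V=\gamma=1$ and $\omega=(1+\theta_1^2)^{1/2}$. Then~\eqref{eq:t} holds on the set where $\theta_2<\omega$. Suppose that~\ref{t11} holds on this set. The real rational function $f=\re(U^\hop X)$ then satisfies $\max\{\theta_2,-\omega\}\leqslant f\leqslant\omega$ there. Write $f-\theta_2=a/b$ with coprime polynomials. Since $|a|\leqslant|b|(\omega-\theta_2)$, the polynomial $a$ vanishes on the branch $\theta_2=\omega$. So the irreducible polynomial $\theta_2^2-\theta_1^2-1$ divides $a$ and not $b$, and $b\neq0$ at some point of the branch $\theta_2=-\omega$. At that point, both $f-\theta_2$ and $f+\omega$ have the local minimum $0$. Hence, $\partial f/\partial\theta_2$ equals both $1$ and $0$, a contradiction.
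\end{example}

\subsection{Stable rational solutions}
Now let the data depend on $z\in\TT$. By a solution we mean a matrix function that satisfies~\eqref{eq:lmi} almost everywhere on $\TT$, and hence everywhere if it lies in $RH_\infty$.

\begin{theorem}\label{thm:stable}
Let $Q=Q^\hop$, $U$ and $V$ have entries in $\cR$. For every solution $X_0\in H_\infty$, there are solutions $X_r\in RH_\infty$, $0<r<1$, such that
\begin{equation}\label{eq:approx}
\lim_{r\uparrow1}\ \max_{z\in\TT}\|X_r(z)-X_0(rz)\|=0.
\end{equation}
Moreover, for each number $\gamma\geqslant0$, the following are equivalent:
\begin{enumerate}[label=(T2.\arabic*),leftmargin=*]
\item\label{t21} For every $\epsilon>0$, there is a solution $X\in RH_\infty$ with $\|X\|_\infty<\gamma+\epsilon$.
\item\label{t22} There is a solution $X\in H_\infty$ with $\|X\|_\infty\leqslant\gamma$.
\item\label{t23} For every continuous $p\times p$ function $Z\succcurlyeq0$ on $\TT$ and every $n\times m$ matrix polynomial $\Psi$ with $\Psi(0)=0$,
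\begin{equation}\label{eq:dual}
\int\tr(QZ)+2\gamma\int\|VZU^\hop-\Psi\|_1\geqslant0.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent In particular, a stable rational solution exists if and only if~\ref{t23} holds for some $\gamma$. The equivalence of~\ref{t22} and~\ref{t23} is standard duality, and the substance of the theorem is~\eqref{eq:approx}. It implies that $X_r\to X_0$ in $H_2$ and $\|X_r\|_\infty\to\|X_0\|_\infty$, and that $X_r\to X_0$ uniformly if $X_0$ is continuous on the closed disc.

In contrast to Theorem~\ref{thm:rational}, the $\epsilon$ in~\ref{t21} is needed. Since a norm bound is itself of the form~\eqref{eq:lmi}, the next example also shows that~\eqref{eq:approx} does not extend to two simultaneous inequalities.

\begin{example}
Let $a=(2+z)/(2+z^{-1})$, $Q=-2$, $U=a^\hop$ and $V=1$, so that~\eqref{eq:lmi} reads $\re(aX)\geqslant1$. On $\TT$, we have $|a|=1$ and $\re a\geqslant1/2$. Thus, $X=2$ is a solution and, by weak-$*$ compactness, there is an $H_\infty$ solution of least norm $\gamma$. Since $1/a$ has a pole at $0$, the product $aX$ is non-constant for every solution $X\in H_\infty$. In particular, $\gamma>1$.

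Suppose that a solution $X\in RH_\infty$ has norm $\gamma$. Each of the subsets $E_1=\{\re(aX)=1\}$ and $E_2=\{|X|=\gamma\}$ of $\TT$ is finite or all of $\TT$. At least one is finite, as $aX$ is non-constant. No polynomial $h$ has $\re(ah)>0$ on $E_1$ and $\re(\bar Xh)<0$ on $E_2$, since $X+\delta h$ would be a solution of smaller norm for small $\delta>0$. By separation, there are measures $\mu_i\geqslant0$ on $E_i$, not both zero, such that $a\mu_1-\bar X\mu_2$ annihilates all polynomials. By the F.\ and M.\ Riesz theorem, this measure has no atoms. An atom of $\mu_1$ or $\mu_2$ would thus be a point of $E_1\cap E_2$ with $aX>0$, which contradicts $\gamma>1$. So one of the $\mu_i$ is zero. Integrating $X$ against $a\mu_1-\bar X\mu_2$ gives $\mu_1(\TT)=\gamma^2\mu_2(\TT)$, so both are zero, a contradiction.
\end{example}

\begin{remark}
If the data have real coefficients, the solutions in~\ref{t11} and~\ref{t21} can be chosen with real coefficients, by averaging with their coefficientwise conjugates. A Cayley transform carries Theorem~\ref{thm:stable} over to continuous time, with zeros on the imaginary axis and at infinity allowed.
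\end{remark}

\section{Applications}\label{sec:applications}
\subsection{Matrix dilations with a bounded corner}
The dilation theorem of~\cite{Davis} is derived from the NSPL in~\cite{Meijer}. Theorem~\ref{thm:rational} also determines how small the missing block can be, and selects it rationally.

\begin{proposition}\label{prop:dilation}
Let the matrices $A$, $B$, $C$ and the scalar $\gamma$ be rational in one real parameter and without poles on a compact interval of positive length, on which $\gamma\geqslant0$. There is a rational $D$ without poles on the interval that satisfies
\begin{equation*}
\left\|\begin{bmatrix}A&B\\C&D\end{bmatrix}\right\|\leqslant1\quad\text{and}\quad\|D\|\leqslant\gamma
\end{equation*}
there if and only if, on the interval and for all $t>0$,
\begin{equation}\label{eq:dil}
\left\|\begin{bmatrix}A&(1+\gamma/t)^{-1/2}B\\(1+\gamma t)^{-1/2}C&0\end{bmatrix}\right\|\leqslant1.
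\end{equation}
\end{proposition}

\subsection{Multi-objective model matching}
Suppose that one closed-loop channel must meet a non-strict $H_\infty$ bound and that the remaining freedom in the Youla parameter $X$ is spent on a second channel. Theorem~\ref{thm:stable} shows that rational parameters give the same infimal cost as arbitrary ones.

\begin{proposition}\label{prop:matching}
Let $T_1,\dots,T_6$ be matrices over $\cR$ of compatible sizes, let $\rho\geqslant0$, and let
\begin{equation*}
\mathcal{S}=\{X\in H_\infty\mid\|T_1+T_2XT_3\|_\infty\leqslant\rho\}.
\end{equation*}
The $L_\infty$ norm of $T_4+T_5XT_6$ has the same infimum over $\mathcal{S}\cap RH_\infty$ as over $\mathcal{S}$. The same holds for the $L_2$ norm.
\end{proposition}

\noindent Here, $\rho$ may be the optimal level of the first channel, and $T_2$ and $T_3$ may lose rank on $\TT$.

\section{Conclusions}\label{sec:conclusions}
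We extended the NSPL to rational data and norm-bounded solutions. On basic open parameter sets, rational solutions meet every rational bound that can be met pointwise. For rational data without poles on the unit circle, stable rational solutions approximate all $H_\infty$ solutions and have the same infimal norm. Our conditions are infinite families of inequalities, and we have not bounded the degrees of the solutions.

\section*{Appendix}
\subsection{Preliminaries}
Let $\KK=\mathbb{C}(\theta)$ and let $s$ be a further real variable. The first lemma is Artin's theorem with sign constraints. It results from applying the Positivstellensatz~\cite[Section 4.4]{BCR} to $f\cdot(bg_1\cdots g_k)^2$, where $b$ is a denominator of $f$.

\begin{lemma}\label{lem:artin}
If $f\in\mathbb{R}(\theta,s)$ is non-negative wherever it is defined on $\Theta\times\mathbb{R}$, then $f$ is a finite sum of terms $\tau h^2$, where $h\in\mathbb{R}(\theta,s)$ and $\tau$ is a possibly empty product of the $g_i$.
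\end{lemma}

The next lemma is of a known type~\cite{Tignol,FRS}. We include a proof by lattices, an approach taken in~\cite{Gerstein}.

\begin{lemma}\label{lem:cp}
Let $D\in\mathbb{R}[\theta]^{N\times N}$ be diagonal and positive definite on $\Theta$. If $G\in\KK(s)^{N\times p}$ and $G^\hop DG$ is polynomial in $s$, then $G^\hop DG=\tilde G^\hop D\tilde G$ for some $\tilde G\in\KK[s]^{N\times p}$.
\end{lemma}
\begin{proof}
Evaluation at a generic point of $\Theta$ shows that
\begin{equation}\label{eq:aniso}
x^\hop Dx\neq0\quad\text{for all }x\in\KK^N\setminus\{0\}.
\end{equation}
A lattice is a $\KK[s]$-module generated by a basis of $\KK(s)^N$. The dual $\Gamma^\sharp$ of a lattice $\Gamma$ consists of all $x$ with $y^\hop Dx\in\KK[s]$ for every $y\in\Gamma$. Taking duals is an involution that interchanges sums and intersections, and $L=\KK[s]^N$ satisfies $L^\sharp=L$.

Choose a nonzero $c=c^\hop\in\KK[s]$ such that $cG$ is polynomial. The lattice $\Gamma=G\KK[s]^p+cL$ satisfies $\Gamma\subset\Gamma^\sharp$. Hence, $\Lambda=\Gamma+(L\cap\Gamma^\sharp)$ satisfies
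\begin{equation*}
\Lambda^\sharp=\Gamma^\sharp\cap(L+\Gamma)=\Lambda.
\end{equation*}
So $B^\hop DB$ is a unimodular polynomial matrix for every basis matrix $B$ of $\Lambda$. By column reduction of $cB$~\cite[Chapter 6]{Kailath}, we can choose
\begin{equation*}
B=(B_\infty+O(1/s))\diag(s^{\delta_1},\dots,s^{\delta_N}),
\end{equation*}
with integers $\delta_j$ and $B_\infty$ invertible over $\KK$. Since $\det(B^\hop DB)$ has degree $0$, we have $\sum_j\delta_j=0$. By~\eqref{eq:aniso}, the $j$th diagonal entry of $B^\hop DB$ is a nonzero polynomial of degree $2\delta_j$, so $\delta_j\geqslant0$. Thus, all $\delta_j$ vanish and $B^\hop DB=B_\infty^\hop DB_\infty$. The columns of $G$ lie in $\Lambda$, so $\tilde G=B_\infty B^{-1}G$ is as required.
\end{proof}

For $w\in L_1$ and $|z|<1$, define the Cauchy and Poisson integrals
\begin{equation*}
\cC w(z)=\int\frac{w(\tau)}{1-z\bar\tau},\qquad\cP w(z)=\int\frac{1-|z|^2}{|\tau-z|^2}\,w(\tau).
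\end{equation*}
We use two classical facts~\cite[Chapters I and II]{Garnett}. First, $\cP w$ has radial limit $w$ almost everywhere. Second, a complex measure on $\TT$ that annihilates all polynomials in $z$ is absolutely continuous with a density in $H_1$ (F.\ and M.\ Riesz).

Call a meromorphic function $h$ on the disc \emph{small} if $(1-|z|)h(z)\to0$ as $|z|\to1$. Small functions form an $\cR$-module, and a rational function is small if and only if it lies in $\cR$. Every $\cC w$ is small, because $(1-|z|)|\cC w(z)|\leqslant\int|w|$ and trigonometric polynomials are dense in $L_1$.

Let $\cH$ be the set of quotients $f/\pi$ with $f\in H_1$ and $\pi\neq0$ a polynomial, identified with their boundary values. It is closed under addition and under multiplication by rational and $H_\infty$ functions. Let $\overline{\cH}$ consist of the complex conjugates on $\TT$ of its elements.

\begin{lemma}\label{lem:cauchy}
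If $f\in\cH$, $w\in L_1$ and $w-f\in\overline{\cH}$, then $f-\cC w$ is rational. In particular, all elements of $\cH\cap\overline{\cH}$ are rational.
\end{lemma}
\begin{proof}
There is a polynomial $\pi\neq0$ such that $\pi f\in H_1$ and $\pi(w-f)\in z^l\overline{H_1}$ for some $l\geqslant0$. The Fourier coefficients of $\pi f$ and $\pi w$ agree beyond index $l$, so $\pi f-\cC(\pi w)$ is a polynomial. So is $\cC(\pi w)-\pi\,\cC w$. For the last assertion, take $w=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rational}}
{\bf Necessity of~\ref{t13}:} If $\|X\|\leqslant\gamma$, then
\begin{equation*}
2\re(\xi^\hop U^\hop XV\xi)\leqslant\gamma\,(t\|U\xi\|^2+t^{-1}\|V\xi\|^2)
\end{equation*}
for all $\xi$ and $t>0$. Hence,~\ref{t12} implies~\ref{t13}. So does~\ref{t11}, by continuity, because $X$ is defined on a dense subset of $\Theta_0$.

{\bf Sufficiency:} We show that~\ref{t13} implies~\ref{t11}. The case $q=0$ of this implication then gives~\ref{t12}. Put $\tilde U=\gamma U$ and
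\begin{equation*}
P=V^\hop V+s^2Q+s^4\tilde U^\hop\tilde U.
\end{equation*}
Then $P\succcurlyeq0$ on $\Theta_0\times\mathbb{R}$. This follows from~\eqref{eq:t} with $t=\gamma s^2$ if $\gamma s\neq0$, and is immediate otherwise. By symmetric Gaussian elimination, $P$ is congruent over $\KK(s)$ to a diagonal matrix, and Lemma~\ref{lem:artin} applies to its entries. Hence, $P=G^\hop DG$ with $D$ and $G$ as in Lemma~\ref{lem:cp}, and by that lemma we may take $G$ polynomial in $s$. By~\eqref{eq:aniso}, its degree is at most $2$. Writing $G=G_0+sG_1+s^2G_2$, we obtain
\begin{gather*}
G_0^\hop DG_0=V^\hop V,\qquad G_2^\hop DG_2=\tilde U^\hop\tilde U,\\
Q=G_1^\hop DG_1+G_2^\hop DG_0+G_0^\hop DG_2.
\end{gather*}
The Moore--Penrose inverses $V^+$ and $\tilde U^+$ exist over $\KK$, since~\eqref{eq:aniso} also holds for $D=I$. Put $F_0=G_0V^+$ and $F_2=G_2\tilde U^+$. By~\eqref{eq:aniso}, $\ker V\subset\ker G_0$ and $\ker\tilde U\subset\ker G_2$. Therefore,
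\begin{gather*}
F_0V=G_0,\qquad F_0^\hop DF_0=VV^+,\\
F_2\tilde U=G_2,\qquad F_2^\hop DF_2=\tilde U\tilde U^+.
\end{gather*}
The rational matrix $X=-\gamma F_2^\hop DF_0$ thus satisfies $M(X)=G_1^\hop DG_1$. On the dense subset of $\Theta_0$ where all these matrices are defined, $D\succ0$, and $D^{1/2}F_0$ and $D^{1/2}F_2$ are contractions. So $M(X)\succcurlyeq0$ and $\|X\|\leqslant\gamma$ there, and~\ref{t11} follows by continuity.

Finally, let $q=1$ and take a point of the closure of $\Theta$ at which the data and $\gamma$ are defined. Any $X$ as in~\ref{t11} is bounded near this point on at least one side, so it has no pole there. Both inequalities extend by continuity.

\subsection{Proof of Corollary~\ref{cor:nspl}}
Let $E=\ker U\cap\ker V$. Suppose that~\eqref{eq:t} holds. Letting $t\to\infty$ on $\ker U$ and $t\to0$ on $\ker V$ gives the first condition of Lemma~\ref{lem:nspl}. If $\xi\in E$ and $\xi^\hop Q\xi=0$, then $\xi$ lies in the kernel of the positive semi-definite matrix in~\eqref{eq:t}, so $Q\xi=0$.

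For the converse, we use a decomposition like that in~\cite{Meijer}. The conditions make $Q$ positive definite on a complement of $E\cap\ker Q$ in $E$. Hence, $E$ has a $Q$-orthogonal complement $S$ in $\mathbb{C}^p$. Write $S=S_1\oplus S_2\oplus S_3$ with $S_1=S\cap\ker U$ and $S_2=S\cap\ker V$, and let $\xi_i$ be the component of $\xi\in\mathbb{C}^p$ in $S_i$. Since $Q$ is non-negative on $E$, $S_1$ and $S_2$, there is a constant $c\geqslant0$ with
\begin{equation*}
\xi^\hop Q\xi\geqslant-c\,(\|\xi_2\|+\|\xi_3\|)(\|\xi_1\|+\|\xi_3\|).
\end{equation*}
As $U$ is injective on $S_2\oplus S_3$ and $V$ on $S_1\oplus S_3$, the right-hand side is at least $-2\gamma\|U\xi\|\|V\xi\|$ for some $\gamma$ independent of $\xi$. This implies~\eqref{eq:t}.

\subsection{Proof of Theorem~\ref{thm:stable}}
Steps 1--6 prove~\eqref{eq:approx}, and Step 7 proves the equivalences. Put $M_0=M(X_0)$.

{\bf Step 1 (Removing rational null vectors):} We use induction on $m+n+p$. If $mn=0$, there is nothing to prove. Since $A(rz)\to A(z)$ uniformly for $A\in RH_\infty$, the claim is invariant under changes of variable $X\mapsto EXF$ with unimodular polynomial matrices $E$ and $F$.

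If $U$ lacks full row rank over $\mathbb{C}(z)$, then, after such a change, one row of $X$ does not occur in~\eqref{eq:lmi}. We approximate that row of $X_0(rz)$ by Taylor polynomials and apply the induction hypothesis to the others. The same works for $V$ and columns. So let $U$ and $V$ have full row rank.

Suppose that $M_0\xi=0$ for a nonzero rational vector $\xi$, i.e.,
\begin{equation*}
U^\hop(X_0V\xi)+V^\hop(X_0^\hop U\xi)=-Q\xi.
\end{equation*}
Here, $X_0V\xi\in\cH$ and $X_0^\hop U\xi\in\overline{\cH}$. Applying rational left inverses of $U^\hop$ and $V^\hop$ shows that both vectors lie in $\cH\cap\overline{\cH}$, so both are rational.

If $V\xi\neq0$, choose a unimodular $F$ whose first column is a rational multiple of $V\xi$. The first column of $X_0F$ is then in $RH_\infty$. We keep it fixed and absorb its contribution into $Q$, which lowers $n$. If $U\xi\neq0$, we likewise fix a row and lower $m$. If $U\xi=0$ and $V\xi=0$, then $M(X)\xi=0$ for all $X$. Deleting from $M(X)$ the row and column of a nonzero entry of $\xi$ then lowers $p$ and does not change the solutions. In each case, the induction hypothesis applies. We may thus assume that
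\begin{equation}\label{eq:nonull}
\xi\in\mathbb{C}(z)^p\text{ and }M_0\xi=0\text{ a.e.}\quad\Longrightarrow\quad\xi=0.
\end{equation}
Then $U_\perp^\hop QU_\perp=U_\perp^\hop M_0U_\perp\succcurlyeq0$ is invertible over $\mathbb{C}(z)$, and so is $V_\perp^\hop QV_\perp$. Consequently,
\begin{equation}\label{eq:inv}
\begin{bmatrix}U\\U_\perp^\hop Q\end{bmatrix}\text{ and }\begin{bmatrix}V\\V_\perp^\hop Q\end{bmatrix}\text{ are invertible over }\mathbb{C}(z).
\end{equation}

{\bf Step 2 (Rescaling):} Consider the $\cR$-modules
\begin{align*}
\cN_0&=\{\xi\in\mathbb{C}(z)^p\mid\textstyle\int\xi^\hop M_0\xi<\infty\},\\
\cN_U&=\{\xi\in\cN_0\mid U\xi\in\cR^m\},\\
\cN_V&=\{\xi\in\cN_0\mid V\xi\in\cR^n\},
\end{align*}
and $\cN=\cN_U+\cN_V$. Their elements may have poles on $\TT$.

There is a polynomial $\pi\neq0$ with $U_\perp^\hop QU_\perp\succcurlyeq|\pi|^2I$ a.e.\ on $\TT$. If $U_\perp y\in\cN_0$, then the rational vector $\pi y$ is square integrable, so its entries are in $\cR$. Hence, $\cN_0\cap\ker U$ is finitely generated. So is $U\cN_U\subset\cR^m$, and therefore $\cN_U$. The same holds for $\cN_V$. Since $\cN\supset\cR^p$, we obtain $\cN=T\cR^p$ for an invertible rational matrix $T$. By construction,
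\begin{equation*}
W\coloneqq T^\hop M_0T\succcurlyeq0\quad\text{and}\quad W\in L_1.
\end{equation*}

A change of variable as in Step 1 does not affect $\cN$. By the Smith--McMillan form~\cite[Chapter 6]{Kailath}, we may therefore assume that
\begin{equation*}
(UT)^\hop=A\diag(a_i),\qquad VT=\diag(b_j)B.
\end{equation*}
Here, the $a_i$ and $b_j$ are nonzero rational functions, and $A$ and $B$ are polynomial matrices with $A^-A=I$ and $BB^-=I$ for some polynomial matrices $A^-$ and $B^-$. Write $a_ib_j=c_{ij}/d_{ij}$, where $d_{ij}$ is a polynomial with all zeros on $\TT$, and $c_{ij}\in\cR$ is nonzero at these zeros. With $c=(c_{ij})$ and $d=(d_{ij})$, every $m\times n$ matrix function $Y$ satisfies
\begin{equation}\label{eq:L}
\cL(Y)\coloneqq A(c\circ Y)B=(UT)^\hop(d\circ Y)VT.
\end{equation}

{\bf Step 3 (Boundary expansion of $X_0$):} The function $G_0=(UT)^\hop X_0VT$ lies in $\cH$, and $W-G_0\in\overline{\cH}$. By Lemma~\ref{lem:cauchy}, $G_0-\cC W$ is rational. Multiplying by $A^-$ and $B^-$, we find
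\begin{equation*}
c_{ij}X_{0,ij}/d_{ij}=\rho_{ij}+h_{ij},
\end{equation*}
with $\rho_{ij}$ rational and $h_{ij}$ small. Let $\zeta$ be a zero of $d_{ij}$. The rational function $d_{ij}\rho_{ij}/c_{ij}=X_{0,ij}-d_{ij}h_{ij}/c_{ij}$ stays bounded as $z\to\zeta$ radially, so it has no pole at $\zeta$. By Hermite interpolation, there is a polynomial $\hat X_{ij}$ such that $\hat X_{ij}/d_{ij}-\rho_{ij}/c_{ij}$ has no pole at any zero of $d_{ij}$. Put $Y_{0,ij}=(X_{0,ij}-\hat X_{ij})/d_{ij}$. Near these zeros, it differs from $h_{ij}/c_{ij}$ by a bounded function, and elsewhere in the disc it is bounded. Thus,
\begin{equation}\label{eq:X0}
X_0=\hat X+d\circ Y_0,\quad\text{with $Y_0$ analytic and small.}
\end{equation}

Put $\hat Q=T^\hop M(\hat X)T$ and $G=\cL(Y_0)$. Then $G$ is small and $G-G_0$ is rational, so
\begin{equation}\label{eq:G}
G=\cC W+R\quad\text{with }R\in\cR^{p\times p}.
\end{equation}
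In the disc, this gives
\begin{equation*}
G(z)+G(z)^\hop=\cP W(z)+\textstyle\int W+R(z)+R(z)^\hop.
\end{equation*}
On the other hand, $W=\hat Q+G+G^\hop$ a.e.\ on $\TT$. Taking radial limits shows that $\hat Q=-\int W-R-R^\hop$. Hence, $\hat Q$ has entries in $\cR$ and, uniformly in $z\in\TT$ as $r\uparrow1$,
\begin{equation}\label{eq:poisson}
\hat Q(z)+G(rz)+G(rz)^\hop=\cP W(rz)+O(1-r).
\end{equation}
By~\eqref{eq:L}, a matrix polynomial $Y$ yields a solution $\hat X+d\circ Y$ of~\eqref{eq:lmi} whenever
\begin{equation*}
\cM(Y)\coloneqq\hat Q+\cL(Y)+\cL(Y)^\hop\succcurlyeq0\quad\text{on }\TT.
\end{equation*}

{\bf Step 4 (Approximate solutions):} Choose matrix polynomials $Y_r$ with $\|Y_r(z)-Y_0(rz)\|\leqslant1-r$ on $\TT$. The functions $A$, $B$, $c$, $d$ and $\hat X$ change by $O(1-r)$ between $z$ and $rz$, and $Y_0$ is small. So~\eqref{eq:X0} and~\eqref{eq:poisson} give, uniformly in $z\in\TT$,
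\begin{align}
(\hat X+d\circ Y_r)(z)&=X_0(rz)+o(1),\label{eq:close}\\
\cM(Y_r)(z)&=\cP W(rz)+o(1).\label{eq:almost}
\end{align}
In particular, $\cM(Y_r)\succcurlyeq-\epsilon_rI$ with $0\leqslant\epsilon_r\to0$. We show in Steps 5 and 6 that there are a matrix polynomial $Y_*$ and a number $\sigma>0$ with
\begin{equation}\label{eq:strict}
\cM(Y_*)\succcurlyeq\sigma I\quad\text{on }\TT.
\end{equation}
With $\delta_r=\epsilon_r/(\epsilon_r+\sigma)$, the matrix
\begin{equation*}
X_r=\hat X+d\circ\big((1-\delta_r)Y_r+\delta_rY_*\big)
\end{equation*}
is then a solution. It satisfies~\eqref{eq:approx}, by~\eqref{eq:close} and the boundedness of $X_0$.

{\bf Step 5 (Positivity at each frequency):} Fix $\zeta\in\TT$ and put $A_0=A(\zeta)$ and $B_0=B(\zeta)$. Let $S\succcurlyeq0$ be a nonzero constant matrix with
\begin{equation}\label{eq:S}
c_{ij}(\zeta)\,(B_0SA_0)_{ji}=0\quad\text{for all }i,j.
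\end{equation}
We claim that $\tr(S\hat Q(\zeta))>0$. Suppose otherwise. With $J=c\circ Y_0$, $\alpha=A-A_0$ and $\beta=B-B_0$, we have
\begin{equation*}
G=AJB=A_0JB_0+\alpha A^-G+GB^-\beta-\alpha J\beta.
\end{equation*}
Evaluate this at $r\zeta$, multiply by $S$ and take traces. The first term gives $\sum_{i,j}c_{ij}Y_{0,ij}(B_0SA_0)_{ji}$. By~\eqref{eq:S}, only pairs with $c_{ij}(\zeta)=0$ contribute. For these, $d_{ij}(\zeta)\neq0$, so $Y_{0,ij}$ is bounded near $\zeta$, and the sum is $O(1-r)$. The last term is also $O(1-r)$, as $J$ is small. For the middle terms, put
\begin{equation*}
\kappa(r)=\int\frac{\tr(SW(\tau))}{|\tau-r\zeta|^2}.
\end{equation*}
We have $\|WS\|^2=\|SW\|^2\leqslant\|S\|\|W\|\tr(SW)$ and $W\in L_1$. So~\eqref{eq:G} and the Cauchy--Schwarz inequality show that $G(r\zeta)S$ and $SG(r\zeta)$ are $O(1+\kappa(r)^{1/2})$. Combining these estimates with~\eqref{eq:poisson} and $\tr(S\hat Q(\zeta))\leqslant0$, we get
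\begin{equation*}
(1-r^2)\kappa(r)\leqslant C(1-r)\big(1+\kappa(r)^{1/2}\big)
\end{equation*}
for some constant $C$ and all $r$ near $1$. Hence, $\kappa(r)$ stays bounded, and Fatou's lemma yields
\begin{equation}\label{eq:divide}
Ty/(z-\zeta)\in\cN_0\quad\text{for all }y\in\im S.
\end{equation}

Let $A_+$ consist of the columns $i$ of $A_0$ for which $\zeta$ is not a zero of $a_i$, and $B_+$ of the rows $j$ of $B_0$ for which $\zeta$ is not a zero of $b_j$ (it may be a pole). For such $i$ and $j$, we have $c_{ij}(\zeta)\neq0$, so $B_+SA_+=0$. If $SA_+\neq0$, one of its columns is a nonzero $y\in\im S$ with $B_+y=0$. Otherwise, every nonzero $y\in\im S$ has $A_+^\hop y=0$. We treat the first case. The second is identical, with $UT=\diag(a_i^\hop)A^\hop$ in place of $VT$.

Put $\xi=Ty/(z-\zeta)$, so that $(V\xi)_j=b_j(By)_j/(z-\zeta)$. If $\zeta$ is not a zero of $b_j$, then $(By)_j$ vanishes at $\zeta$ and $(V\xi)_j\in b_j\cR$. If it is a zero, choose a polynomial $\pi$ with $\pi(\zeta)=1$ and $\pi b_j\in\cR$. Then
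\begin{equation*}
\frac{b_j}{z-\zeta}=\frac{\pi b_j}{z-\zeta}+b_j\frac{1-\pi}{z-\zeta}\in\cR+b_j\cR.
\end{equation*}
Since $V\cN=\diag(b_j)\cR^n$, there is thus an $\eta\in\cN$ with $V(\xi-\eta)\in\cR^n$. By~\eqref{eq:divide}, $\xi-\eta\in\cN_V$, so $\xi\in\cN=T\cR^p$. This means that $y/(z-\zeta)\in\cR^p$, which contradicts $y\neq0$ and proves the claim.

{\bf Step 6 (Strict feasibility):} Suppose that~\eqref{eq:strict} cannot be achieved. Then the affine set of all $\cM(Y)$, with $Y$ polynomial, misses the open cone of continuous positive definite functions on $\TT$. By the Hahn--Banach and Riesz representation theorems, there is a nonzero positive semi-definite matrix measure $\mu$ with
\begin{equation}\label{eq:sep}
\int\tr(\cM(Y)\,d\mu)\leqslant0\quad\text{for all polynomial }Y.
\end{equation}
Scaling $Y$ by complex numbers gives $\int\tr(\cL(Y)\,d\mu)=0$. So each measure $c_{ij}(B\,d\mu\,A)_{ji}$ annihilates all polynomials, and is therefore absolutely continuous with a density in $H_1$.

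Write $d\mu=Z_a\,d\lambda+S\,d\nu$, where $\nu\geqslant0$ is singular, $Z_a\succcurlyeq0$, $S\succcurlyeq0$ and $\tr S=1$. For $\nu$-almost every $\zeta$, the matrix $S(\zeta)$ satisfies~\eqref{eq:S}. At these points, $\tr(S\cM(Y))=\tr(S\hat Q)>0$, by Step 5. Now take $Y=Y_r$ in~\eqref{eq:sep} and let $r\uparrow1$. By~\eqref{eq:almost} and Fatou's lemma,
\begin{equation*}
\int\tr(WZ_a)+\int\tr(S\hat Q)\,d\nu\leqslant0.
\end{equation*}
Hence, $\nu=0$ and $WZ_a=0$ a.e.

Put $Z=TZ_aT^\hop$ and $\Xi=ZU^\hop$. Then $M_0Z=0$ and $M_0\Xi=0$, so
\begin{align}
V_\perp^\hop Q\Xi&=-V_\perp^\hop U^\hop X_0\,(V\Xi),\label{eq:XiV}\\
U_\perp^\hop Q\Xi&=-U_\perp^\hop V^\hop X_0^\hop\,(U\Xi).\label{eq:XiU}
\end{align}
The entries $(V\Xi)_{ji}=c_{ij}(BZ_aA)_{ji}/d_{ij}$ lie in $\cH$. So~\eqref{eq:inv} and~\eqref{eq:XiV} give $\Xi\in\cH$. The matrix $U\Xi=UZU^\hop$ is then in $\cH$ and Hermitian, hence also in $\overline{\cH}$. Now~\eqref{eq:inv} and~\eqref{eq:XiU} give $\Xi\in\overline{\cH}$. By Lemma~\ref{lem:cauchy}, $\Xi$ is rational, and so $\Xi=0$ by~\eqref{eq:nonull}. Thus, $UZ=0$ and $U_\perp^\hop QZ=U_\perp^\hop M_0Z=0$, and~\eqref{eq:inv} gives $Z=0$. This contradicts $\mu\neq0$. We have proved~\eqref{eq:strict} and, with it,~\eqref{eq:approx}.

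{\bf Step 7 (The equivalences):} By~\eqref{eq:approx},~\ref{t22} implies~\ref{t21}. For $X\in H_\infty$ and $Z$, $\Psi$ as in~\ref{t23}, we have $\int\tr(X\Psi)=0$. So $f(X,Z)\coloneqq\int\tr(M(X)Z)$ satisfies
\begin{equation*}
f(X,Z)=\int\tr(QZ)+2\re\int\tr\big(X(VZU^\hop-\Psi)\big).
\end{equation*}
Since $f(X,Z)\geqslant0$ for every solution $X$,~\ref{t21} implies~\ref{t23} on letting $\epsilon\to0$.

Finally, assume~\ref{t23}. The space $L_\infty$ with the spectral norm is the dual of $L_1$ with the trace norm, and $H_\infty$ is the annihilator of the polynomials $\Psi$. Hence, the maximum of $f(\cdot,Z)$ over the closed ball of radius $\gamma$ in $H_\infty$ equals the infimum over $\Psi$ of the left-hand side of~\eqref{eq:dual}, and is non-negative. The ball is convex and weak-$*$ compact, and $f$ is affine and weak-$*$ continuous in $X$, and linear and continuous in $Z$. By the minimax theorem~\cite{Sion}, some $X$ in the ball has $f(X,Z)\geqslant0$ for all $Z$. This $X$ is a solution, so~\ref{t22} holds.

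\subsection{Proof of Proposition~\ref{prop:dilation}}
Apply Theorem~\ref{thm:rational} on the interior of the interval, with
\begin{equation*}
N=\begin{bmatrix}A&B\\C&0\end{bmatrix},\qquad Q=\begin{bmatrix}I&N\\N^\hop&I\end{bmatrix},
\end{equation*}
$U=\begin{bmatrix}0&I&0&0\end{bmatrix}$ and $V=\begin{bmatrix}0&0&0&I\end{bmatrix}$. Then $M(D)\succcurlyeq0$ says that the dilated matrix is a contraction. The matrix in~\eqref{eq:t} is $Q$ with its diagonal blocks replaced by $I$, $(1+\gamma t)I$, $I$ and $(1+\gamma/t)I$. Scaling these to the identity by a congruence shows that~\eqref{eq:t} is equivalent to~\eqref{eq:dil}.

\subsection{Proof of Proposition~\ref{prop:matching}}
The set $\mathcal{S}$ consists of the $H_\infty$ solutions of~\eqref{eq:lmi} for
\begin{equation*}
Q=\begin{bmatrix}\rho I&T_1\\T_1^\hop&\rho I\end{bmatrix},\quad U=\begin{bmatrix}T_2^\hop&0\end{bmatrix},\quad V=\begin{bmatrix}0&T_3\end{bmatrix}.
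\end{equation*}
Given $X_0\in\mathcal{S}$, take $X_r\in\mathcal{S}\cap RH_\infty$ as in Theorem~\ref{thm:stable} and put $\Phi=T_4+T_5X_0T_6$. Since $X_0(rz)=\cP X_0(rz)$ and the $T_i$ are uniformly continuous on $\TT$,~\eqref{eq:approx} gives
\begin{equation*}
(T_4+T_5X_rT_6)(z)=\cP\Phi(rz)+o(1)
\end{equation*}
uniformly on $\TT$. Convolution with the Poisson kernel increases neither the $L_\infty$ norm nor the $L_2$ norm, which proves both assertions.

\end{document}
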